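# Proximal Criticality in All but $m$ Blocks via Augmented Lagrangian Methods with Prescribed Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize the sum of a smooth function and a block-separable, closed, prox-bounded term under $m$ smooth equality constraints. A published theorem asserts that an augmented Lagrangian proximal method approaches fixed points of the forward-backward mapping. We show that this can fail in $m$ blocks, and we give a method for which it fails in no more. The method uses a prescribed proximal step size, independent of the penalty parameter, and solves each subproblem finitely if the inner iterates stay bounded. Along a subsequence converging to a point that satisfies a Polyak-Łojasiewicz-type qualification, the multipliers are bounded and the constraint violation vanishes, even for a discontinuous objective. If the step size times the reduced curvature of the Lagrangian is below one, the limit satisfies the fixed-point condition exactly in all but at most $m$ blocks, and in convexified form in the others. The count and the threshold are sharp. Under global Lipschitz conditions, with objective bounded below and bounded multipliers, a variant adds a bound on the criticality gap to the known stationarity guarantee. For switching times optimization, the count does not depend on the number of modes.

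**Keywords:** Augmented Lagrangian methods, proximal criticality, Shapley-Folkman lemma, switching cost, switching time optimization.

## 1 Introduction

Switching costs and dwell times lead to constrained problems with a separable, discontinuous term in the objective. For such problems, De Marchi [7] proposed an augmented Lagrangian proximal method and stated that it converges subsequentially to *critical* points, that is, fixed points of the forward-backward mapping of the Lagrangian [3, 16]. Later general results concern limiting (Mordukhovich) stationarity instead. De Marchi, Jia, Kanzow and Mehlitz [8] obtain it for lower semicontinuous objectives, under asymptotic regularity and convergence of the objective values; local rates are given in [9]. Kanzow and Krüger [11], building on [1], bound the multipliers under a Polyak-Łojasiewicz (PŁ) qualification if the nonsmooth term is locally Lipschitz, and show by an example that their method needs this continuity. Birgin and Martínez [5] reach Bouligand stationarity for cardinality constraints through swaps that preserve the constraint values. These conditions are all infinitesimal, and limiting stationarity is the same for all positive switching costs. Criticality with a given step size does depend on those costs, but the step size admissible for the subproblems vanishes with the penalty parameter.

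This paper determines how much criticality can be guaranteed. Theorem 1 shows that the statement in [7] is false as it stands. Theorem 2 replaces it: for a modified method and a prescribed step size below a curvature threshold, qualified accumulation points are critical except in at most as many blocks as there are constraints. No continuity of the nonsmooth term, convergence of its values, or lower bound on the penalty parameter is assumed. In the exceptional blocks the limit need not be stationary. Theorem 3 therefore treats a variant which, under stronger smoothness and boundedness assumptions, keeps the stationarity conclusion of [8, 11] and also bounds the criticality gap.

Several ingredients are known. The counting argument is that of the Shapley-Folkman lemma [15], used for duality gaps of separable problems with linear constraints in [2, 17]. Dubois-Taine and d'Aspremont [10] make those bounds constructive by Frank-Wolfe steps followed by a Carathéodory reduction, and our inner solver adapts this pattern. Our relaxation is the proximal hull [13, Example 1.44], which underlies the exact relaxations in [6, 14]. What we add is a convergence theory in which the smooth cost is nonconvex and nonseparable, the constraints are nonlinear, and the reduction is justified by curvature, uniformly in the penalty parameter.

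## 2 Preliminaries and Notation

Norms are Euclidean, except that $\|d\|_0$ counts the nonzero entries of $d$. We write $[1;N]=\{1,\dots,N\}$, $\chi_D$ for the characteristic function of a set $D$, and $N_X$ for the normal cone to a convex set $X$. The limiting subdifferential is $\partial$ [13], and
$$\operatorname{prox}_{\gamma g}(x):=\operatorname*{arg\,min}_z\{g(z)+\|z-x\|^2/(2\gamma)\}.$$
The Jacobian of $c$ is $J:=\nabla c^\top$, and subscripts select blocks of vectors or columns of $J$. If weights $\lambda_j$ sum to one and $\bar w=\sum_j\lambda_jw_j$, then for every $a$
$$\textstyle\sum_j\lambda_j\|w_j-\bar w\|^2=\sum_j\lambda_j\|w_j-a\|^2-\|\bar w-a\|^2. \tag{1}$$

## 3 Problem Reformulation

### 3.1 Direct Multiple Shooting

Consider $N$ modes with flow maps $\Phi_i$, durations $d_i$ and states $\xi_i\in\mathbb R^{n_x}$ at the switching times. With a Mayer cost $M$ and $n_b$ boundary conditions $\psi$, the transcription in [7] reads
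$$\begin{aligned}\text{minimize}\quad& M(\xi_1,\xi_{N+1})+\textstyle\sum_i g_i(d_i)\\ \text{such that}\quad&\xi_{i+1}=\Phi_i(\xi_i,d_i),\quad i\in[1;N],\\&\psi(\xi_1,\xi_{N+1})=0,\qquad \mathbf 1^\top d=T.\end{aligned}\tag{P1}$$
Switching costs $\sigma_i\ge0$ and dwell times $\underline d_i\in[0,T]$ enter through
$$g_i:=\sigma_i\|\cdot\|_0+\chi_{D_i},\qquad D_i:=\{0\}\cup[\underline d_i,T].\tag{2}$$
We take $M,\Phi_i,\psi$ twice continuously differentiable. The initial state is fixed, or confined to a compact convex set by one more nonsmooth block.

### 3.2 Proximal Operator

Let $\underline d_i=0$ and $0<\sqrt{2\gamma\sigma_i}\le T$. The inclusion $d_i\in\operatorname{prox}_{\gamma g_i}(d_i-\gamma v)$ implies that either $d_i\ge\sqrt{2\gamma\sigma_i}$, or $d_i=0$ and $v\ge-\sqrt{2\sigma_i/\gamma}$. Active modes are thus not too short, and inserting an inactive mode is not too profitable. Both statements become void as $\gamma\to0$, so the size of the step matters.

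## 4 Constrained Composite Optimization

We study the problem
$$\text{minimize}\quad f(x)+g(x)\qquad\text{such that}\quad c(x)=0,\tag{P2}$$
where $x=(\xi,d_1,\dots,d_N)\in\mathbb R^n$, $g(x)=\sum_{i=1}^Ng_i(d_i)$ and $c:\mathbb R^n\to\mathbb R^m$. The blocks $d_i$ have arbitrary dimensions, and the free variable $\xi\in\mathbb R^{n_\xi}$ may be absent. Every $g$ fits this format with $N=1$ and $n_\xi=0$. Let $\mathcal L(x,y):=f(x)-y^\top c(x)$, and let $X$ be the closed convex hull of $\operatorname{dom}g$. The standing assumptions are:

- **(A1)** $f$ and $c$ are differentiable with locally Lipschitz derivatives;
- **(A2)** each $g_i$ is proper and closed, $g_i\ge-b_i-b\|\cdot\|^2$ for some $b_i,b\ge0$, and the step size $\gamma>0$ satisfies $2b\gamma<1$;
- **(A3)** $J_\xi(x)$ has rank $n_\xi$ for all $x$.

We set $r:=m-n_\xi\le m$. In (P1), take $\xi=(\xi_2,\dots,\xi_{N+1})$. The shooting constraints have a unit triangular Jacobian with respect to $\xi$, so (A3) holds and $r=n_b+1$.

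Under (A2), $\operatorname{prox}_{\gamma g}$ is nonempty-valued and locally bounded [13, Theorem 1.25]. Any $\gamma$ is allowed if $g$ is bounded below. Any $\gamma<1/L_f$ is allowed if $\nabla f$ is $L_f$-Lipschitz and $f+g$ is bounded below, as in [7].

We use the following qualification at a point $\bar x\in X$:

- **(Q)** whenever $x_j\to\bar x$ in $X$, $c(x_j)\ne0$ and $c(x_j)/\|c(x_j)\|\to u$, one has $-\nabla c(\bar x)u\notin N_X(\bar x)$.

It holds if $\nabla c(\bar x)y\in N_X(\bar x)$ implies $y=0$, which is Robinson's condition. At an interior point of $X$ it is equivalent, by compactness of the unit sphere, to the PŁ inequality $\|c(x)\|\le C\|\nabla c(x)c(x)\|$ near $\bar x$ used in [1, 11]; there it follows from linear independence of the constraint gradients. If $c(\bar x)\neq0$, it says that $\bar x$ is not stationary for $\|c\|^2$ on $X$.

### 4.1 Criticality Conditions

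For $x,v\in\mathbb R^n$ define
$$\begin{aligned}\ell_i(w)&:=g_i(w)+v_i^\top(w-d_i)+\|w-d_i\|^2/(2\gamma),\qquad e_i:=\min\ell_i,\\ e(x,v)&:=\min_z\{g(z)+v^\top(z-x)+\|z-x\|^2/(2\gamma)\}=\textstyle\sum_ie_i-\gamma\|v_\xi\|^2/2.\end{aligned}$$
The minimizers of $\ell_i$ form the set $\operatorname{prox}_{\gamma g_i}(d_i-\gamma v_i)$. The *criticality gap*
$$\Delta_\gamma(x,y):=g(x)-e(x,\nabla_x\mathcal L(x,y))\ge0$$
is the distance of the objective from its forward-backward envelope [16]. It is lower semicontinuous, being a supremum of such functions. It vanishes exactly when $(x,y)$ is critical, that is, when $\nabla_\xi\mathcal L(x,y)=0$ and, for all $i$,
$$d_i\in\operatorname{prox}_{\gamma g_i}\big(d_i-\gamma\nabla_{d_i}\mathcal L(x,y)\big).\tag{3}$$

A *mixture* $\nu$ consists of a vector $\xi$ and, for each block, a finite list $\nu_i$ of *atoms* $w_{ij}\in\operatorname{dom}g_i$ with positive weights $\lambda_{ij}$ summing to one. Its *mean* is $x=(\xi,d)$ with $d_i=\sum_j\lambda_{ij}w_{ij}$. Its *defect* is the total number of atoms minus $N$. Its cost is
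$$G(\nu):=\sum_iG_i(\nu_i),\qquad G_i(\nu_i):=\sum_j\lambda_{ij}\Big[g_i(w_{ij})+\frac{\|w_{ij}-d_i\|^2}{2\gamma}\Big].$$
Points of $\operatorname{dom}g$ are the mixtures of defect zero, and for them $G=g$. By (A2) and (1),
$$G(\nu)\ge-\textstyle\sum_ib_i-b\|x\|^2.\tag{4}$$
The linear terms in $\ell_i$ average to zero, so $G_i(\nu_i)=\sum_j\lambda_{ij}\ell_i(w_{ij})$. The residual of a mixture is therefore
$$E(\nu,v):=G(\nu)-e(x,v)=\frac\gamma2\|v_\xi\|^2+\sum_{i,j}\lambda_{ij}\big(\ell_i(w_{ij})-e_i\big)\ge0.\tag{5}$$

**Definition 1.** *A pair $(x,y)$ is $\gamma$-critical with defect at most $r$ if $x$ is the mean of a mixture $\nu$ of defect at most $r$ with $E(\nu,\nabla_x\mathcal L(x,y))=0$.*

Equivalently, $\nabla_\xi\mathcal L(x,y)=0$ and each $d_i$ is a convex combination of $1+r_i$ points of the right-hand side of (3), with $\sum_ir_i\le r$. In particular, (3) holds exactly in all but at most $r$ blocks. It also holds in every block for which $g_i+\|\cdot\|^2/(2\gamma)$ is convex, since the proximal set is then convex. For nonseparable $g$, the point is a convex combination of at most $r+1$ proximal points.

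The admissible step sizes depend on the *reduced curvature*
$$\kappa(\bar x,y):=\limsup_{\substack{x\to\bar x,\ s\to0\\ s\ne0,\ J(x)s=0}}\frac{2\,[\mathcal L(x+s,y)-\mathcal L(x,y)-\nabla_x\mathcal L(x,y)^\top s]}{\|s_d\|^2},$$
which is $-\infty$ if there are no such $s$. By (A3), $\|s\|\le C\|s_d\|$ on $\ker J(x)$, uniformly on compact sets. Hence $\kappa(x,y)\le C'(1+\|y\|)$ for $x$ in a compact set. If $n_\xi=0$, then $\kappa$ is at most the Lipschitz constant $L_{\mathcal L}$ of $\nabla_x\mathcal L(\cdot,y)$, so the condition $\gamma\kappa<1$ covers the range $\gamma<1/L_{\mathcal L}$ of [7]. If $c$ is affine, $\kappa$ does not depend on $y$.

Let $h_i(z)$ be the infimum of $G_i$ over block mixtures with mean $z$; this is the proximal hull of $g_i$. Since $e_i\le h_i(d_i)\le g_i(d_i)$,
$$\Delta_\gamma(x,y)\ge\textstyle\sum_i(g_i-h_i)(d_i)\qquad\text{for }x\in\operatorname{dom}g.\tag{6}$$
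For each $z\in\operatorname{conv}\operatorname{dom}g_i$, fix a block mixture $\pi_i(z)$ with mean $z$, consisting of $z$ alone if $z\in\operatorname{dom}g_i$. Put
$$\rho_i:=\sup_z\,[G_i(\pi_i(z))-h_i(z)],$$
and let $\omega_i$ be the supremum over $z$ of the weighted mean distance between $z$ and the atoms of $\pi_i(z)$. For a convex domain, $\rho_i=\sup(g_i-h_i)$ and $\omega_i=0$.

For (2), let $\pi_i(z)$ have atoms $0$ and $\underline d_i$ when $0<z<\underline d_i$. This choice has the least variance, because $w(w-\underline d_i)\ge0$ on $D_i$. Thus, for every $\gamma$,
$$\rho_i\le\sigma_i,\qquad\omega_i\le\underline d_i/2.\tag{7}$$

The next result limits what any method can achieve.

**Theorem 1** (Limits of criticality). *Let $1\le m\le N$, let the blocks be scalar, $n_\xi=0$, and $c(d)=(d_1-z_1,\dots,d_m-z_m)$.*

*(i) If $z=0$, $f=0$ and $g_i(w)=\max\{0,1-|w|\}$, then (3) fails in $m$ blocks at every feasible point, for all $y$ and $\gamma$.*

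*(ii) Let $L,\sigma>0$, $f(d)=\frac L2\sum_i(d_i-\sqrt{2\sigma/L})^2$, $g_i=\sigma\|\cdot\|_0$ and $m<N$, so that $\kappa=L$. If $\gamma L>1$, then (3) fails in $N-m$ blocks at every point, for all $y$.*

*(iii) For any $g_i$ with convex domains and any number $R<\rho_1+\dots+\rho_m$, there is $z$ such that feasible points exist and all of them satisfy $\Delta_\gamma(x,y)>R$ for all $y$.*

*Proof.* (i) For $i\le m$ we have $d_i=0$. Then $\ell_i(w)-\ell_i(0)=-|w|+v_iw+w^2/(2\gamma)$ for $|w|\le1$, which is negative for small $w\neq0$ with $v_iw\le0$.

(ii) Let $i>m$ and $q=\sqrt{2\sigma/L}$. For $d_i=0$, (3) requires $\gamma Lq\le\sqrt{2\gamma\sigma}$. For $d_i\ne0$, it requires $d_i=q\ge\sqrt{2\gamma\sigma}$. Both inequalities mean $\gamma L\le1$.

(iii) Choose $z_i\in\operatorname{dom}g_i$ with $\sum_{i\le m}(g_i-h_i)(z_i)>R$ and use (6). □

**Note 1.** Example (i) satisfies the assumptions (A1)–(A6) of [7], so Theorem 1 there fails. So does Theorem 2 there. Take $N=m=1$ and a dual bound of at least one. A global solution of the primal-dual subproblem of [7] is given by $x\in\operatorname{prox}_{\mu g}(\mu y^e)$ and $y=y^e-x/\mu\in\partial g(x)\subseteq[-1,1]$. These iterates are bounded, as (A7)–(A8) of [7] require, but no feasible critical point exists. The proof in [7] passes to the limit with a fixed $\gamma$, although the admissible $\gamma$ shrinks with $\mu$.

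## 5 Augmented Lagrangian Proximal Method

Given $\mu,\beta>0$ and an estimate $y^e$, define
$$p(u):=\max_{\|y\|\le\beta}\Big\{-y^\top u-\frac\mu2\|y-y^e\|^2\Big\},\qquad F(x):=f(x)+p(c(x)).\tag{8}$$
The maximizer $\hat y(u)$ is the projection of $y^e-u/\mu$ onto the ball of radius $\beta$. Where this bound is inactive, $F$ is the classical augmented Lagrangian; see [4] for such smoothed exact penalties. The function $p$ is convex and $\beta$-Lipschitz, and its gradient $-\hat y$ is $1/\mu$-Lipschitz. Hence $\nabla F(x)=\nabla_x\mathcal L(x,\hat y(c(x)))$ is locally Lipschitz.

The subproblems are posed over mixtures:
$$\text{minimize}\quad V(\nu):=F(x)+G(\nu),\qquad x\text{ the mean of }\nu.\tag{P3}$$

### 5.1 Algorithm

The inner solver has a tolerance $\epsilon>0$ and two moves. Atoms of zero weight are discarded after each move.

*Proximal move.* Take $z\in\operatorname{prox}_{\gamma g}(x-\gamma\nabla F(x))$ and let $E=E(\nu,\nabla F(x))$. Form $\nu^t$ by multiplying all weights by $1-t$, adding the atom $z_i$ with weight $t$ to each block, and replacing $\xi$ by $\xi+t(z_\xi-\xi)$. Use the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $V(\nu^t)\le V(\nu)-tE/2$. Only the weight $t$ is backtracked, never $\gamma$.

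*Reduction move.* If the defect exceeds $r$, consider the linear system in $(\delta,s_\xi)$
$$\textstyle\sum_j\delta_{ij}=0\quad(i\in[1;N]),\qquad J(x)s=0,\qquad\text{where } s_i:=\sum_j\delta_{ij}w_{ij}.$$
It has $N+m$ equations and at least $N+r+1+n_\xi=N+m+1$ unknowns. Take a nonzero solution; then $\delta\neq0$ by (A3). Choose its sign so that
$$a:=\nabla F(x)^\top s+\sum_{i,j}\delta_{ij}\Big[g_i(w_{ij})+\frac{\|w_{ij}-d_i\|^2}{2\gamma}\Big]\le0.$$
Let $\bar t\in(0,\infty)$ be the largest $t$ with $\lambda+t\delta\ge0$. Put $t=\min\{\bar t,\sqrt{\epsilon\mu}/\|s\|\}$, with $t=\bar t$ if $s=0$. The trial mixture $\nu'$ has weights $\lambda+t\delta$ and free variable $\xi+ts_\xi$. Its mean is $x+ts$, and (1) gives
$$V(\nu')-V(\nu)=F(x+ts)-F(x)-t\nabla F(x)^\top s+ta-\frac{\|ts_d\|^2}{2\gamma}.\tag{9}$$
The trial is *successful* if $V(\nu')\le V(\nu)-\epsilon\|ts\|^2$.

**Algorithm 1** (outer loop). Input: $\gamma,\mu_0,\beta_0>0$, positive tolerances $\epsilon_k\to0$, a mixture $\nu_{-1}$ and a vector $y_{-1}$. For $k=0,1,\dots$:

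1. Let $y_k^e$ be the projection of $y_{k-1}$ onto the ball of radius $\beta_0$.
2. Compute $\nu_k$ by Algorithm 2 with parameters $(y^e_k,\mu_k,\beta_k,\epsilon_k)$, starting from $\nu_{k-1}$.
3. Let $x_k$ be the mean of $\nu_k$ and $y_k=\hat y(c(x_k))$.
4. Halve $\mu$ if $\|c(x_k)\|>\epsilon_k$. Double $\beta$ if $\|y_k\|=\beta_k$.

**Algorithm 2** (inner loop). Repeat:

1. If the defect exceeds $r$, try a reduction move. If it is successful, accept it and start a new pass.
2. If $E(\nu,\nabla F(x))>\epsilon$, make a proximal move. Otherwise return $\nu$.

The method uses function values, first derivatives, linear algebra and $\operatorname{prox}_{\gamma g}$. It needs no Lipschitz constant and does not enumerate supports.

### 5.2 Convergence analysis

Assumptions (A1)–(A3) are in force throughout.

**Lemma 1.** *Algorithm 2 terminates if its means stay bounded, in particular if $\operatorname{dom}g$ is bounded. Its output satisfies $E(\nu,\nabla F(x))\le\epsilon$. If the output has defect greater than $r$, there is $s\in\ker J(x)$ with $0<\|s\|\le\sqrt{\epsilon\mu}$ and*
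$$F(x+s)-F(x)-\nabla F(x)^\top s>\frac{\|s_d\|^2}{2\gamma}-\epsilon\|s\|^2.\tag{10}$$

*Proof.* The mean of $\nu^t$ is $x+t(z-x)$, and (1) yields
$$G(\nu^t)\le(1-t)G(\nu)+t\,[g(z)+\|z-x\|^2/(2\gamma)].$$
If $\Lambda$ is a Lipschitz constant of $\nabla F$ on the segment from $x$ to $z$, it follows that
$$V(\nu^t)\le V(\nu)-tE+\Lambda t^2\|z-x\|^2/2.$$
Bounded means give bounded proximal points $z$, hence uniform bounds on $\Lambda$ and $\|z-x\|$. As $E>\epsilon$, each proximal move lowers $V$ by at least a fixed positive amount.

A successful reduction with $t<\bar t$ lowers $V$ by at least $\epsilon^2\mu$. One with $t=\bar t$ removes an atom and does not increase $V$. By (4), $V$ is bounded below along the iterates, so there are finitely many proximal moves and finitely many reductions with $t<\bar t$. Only proximal moves create atoms, so the remaining moves are finite in number too.

If the output has defect greater than $r$, the last trial failed. By (9), a trial with $s=0$ always succeeds. Thus (9) and $a\le0$ give (10) for the vector $ts$. □

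In (P1), the means stay bounded if $M$ is bounded below. Indeed, $V$ decreases and $p$ is coercive, so $c$ stays bounded, and the shooting constraints then bound the states recursively.

From now on, Algorithm 1 is supposed to generate an infinite sequence. We write $v_k:=\nabla_x\mathcal L(x_k,y_k)$, so that $E(\nu_k,v_k)\le\epsilon_k$, and $K$ denotes an infinite index set.

**Lemma 2.** *If $\{y_k\}_K$ is bounded, then $c(x_k)\to0$ along $K$.*

*Proof.* Either $\beta_k\to\infty$, or $\beta$ is doubled finitely often. In both cases $\|y_k\|<\beta_k$ for large $k\in K$, and then $c(x_k)=\mu_k(y_k^e-y_k)$. This settles the case $\mu_k\to0$. Otherwise $\mu$ is halved finitely often, so $\|c(x_k)\|\le\epsilon_k$ eventually. □

**Lemma 3.** *Let $(x^j,y^j)$ be iterates of Algorithm 1 computed with tolerances at most one. They may come from different runs with a common $\beta_0$ and step sizes $\gamma_j$. Suppose that $x^j\to\bar x$ and that (Q) holds at $\bar x$.*

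*(i) If $\gamma_j$ is constant, then $\{y^j\}$ is bounded.*

*(ii) If $\gamma_j\to0$ and the closure of $\operatorname{dom}g$ is convex, then $\gamma_j\|y^j\|\to0$.*

*Proof.* Suppose the claim fails. Along a subsequence, $\|y^j\|\to\infty$, $y^j/\|y^j\|\to-u$, and $1/(\gamma_j\|y^j\|)\to\theta<\infty$, with $\theta=0$ in case (i).

Each $y^j$ is a multiple of $y^e-c(x^j)/\mu$ by a factor in $(0,1]$, and $\|y^e\|\le\beta_0$. Hence $c(x^j)\ne0$ eventually, and $c(x^j)/\|c(x^j)\|\to u$.

By (4) and the residual bound, every $z\in\operatorname{dom}g$ satisfies
$$-\textstyle\sum_ib_i-b\|x^j\|^2\le g(z)+\nabla_x\mathcal L(x^j,y^j)^\top(z-x^j)+\|z-x^j\|^2/(2\gamma_j)+1.$$
Fix $z$, divide by $\|y^j\|$ and pass to the limit:
$$-(\nabla c(\bar x)u)^\top(z-\bar x)\le\theta\|z-\bar x\|^2/2.$$
This inequality extends to all $z\in X$: by linearity and continuity in case (i), and by density in case (ii). Apply it to $\bar x+t(z-\bar x)$, divide by $t$ and let $t\downarrow0$. We obtain $-\nabla c(\bar x)u\in N_X(\bar x)$, contrary to (Q). □

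The next lemma removes the penalty parameter from the step size condition.

**Lemma 4.** *If $(x_k,y_k)\to(x^\star,y^\star)$ along $K$ and $\gamma\kappa(x^\star,y^\star)<1$, then $\nu_k$ has defect at most $r$ for all large $k\in K$.*

*Proof.* Otherwise, for infinitely many $k\in K$, Lemma 1 provides $s=s^k\in\ker J(x_k)$ satisfying (10) and $0<\|s\|^2\le\epsilon_k\mu_k$. In particular $s^k\to0$.

Let $\Lambda$ be a Lipschitz constant of $\nabla c$ near $x^\star$. Since $J(x_k)s=0$,
$$\|c(x_k+s)-c(x_k)\|\le\Lambda\|s\|^2/2.$$
The gradient of $p$ at $c(x_k)$ is $-y_k$, and $\nabla p$ is $1/\mu_k$-Lipschitz. Therefore
$$F(x_k+s)-F(x_k)\le\mathcal L(x_k+s,y_k)-\mathcal L(x_k,y_k)+\frac{\Lambda^2\|s\|^4}{8\mu_k}.$$
The last term is at most $\Lambda^2\epsilon_k\|s\|^2/8$. Replacing $y_k$ by $y^\star$ changes the Lagrangian difference by at most $\Lambda\|y_k-y^\star\|\|s\|^2/2$. Moreover, $v_k^\top s=\nabla_x\mathcal L(x_k,y^\star)^\top s$. Thus (10) gives
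$$\mathcal L(x_k+s,y^\star)-\mathcal L(x_k,y^\star)-\nabla_x\mathcal L(x_k,y^\star)^\top s\ge\frac{\|s_d\|^2}{2\gamma}-o(\|s\|^2).$$
Since $\|s\|\le C\|s_d\|$, we conclude that $\kappa(x^\star,y^\star)\ge1/\gamma$, a contradiction. □

**Theorem 2** (Global subsequential convergence). *Let (A1)–(A3) hold, let Algorithm 1 generate an infinite sequence, and let $x_k\to x^\star$ along $K$. Suppose that (Q) holds at $x^\star$, or that $\{y_k\}_K$ is bounded. Then:*

*(i) $\{y_k\}_K$ is bounded and $c(x^\star)=0$.*

*(ii) For every accumulation point $y^\star$ of $\{y_k\}_K$ with $\gamma\kappa(x^\star,y^\star)<1$, the pair $(x^\star,y^\star)$ is $\gamma$-critical with defect at most $r$. If all $g_i$ have convex domains, then also $x^\star\in\operatorname{dom}g$, and $\Delta_\gamma(x^\star,y^\star)$ is at most the sum of the $r$ largest $\rho_i$.*

*(iii) Suppose that the closure of $\operatorname{dom}g$ is convex and that (Q) holds on a compact set $B\subseteq X$. Then there is $\gamma_B>0$, depending only on the problem, $B$ and $\beta_0$, such that the curvature condition in (ii) holds whenever $\gamma\le\gamma_B$ and $x^\star\in B$.*

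*Proof.* (i) This follows from Lemmas 3(i) and 2.

(ii) Pass to a subsequence along which $y_k\to y^\star$. By Lemma 4, we may also arrange that the defect is at most $r$, that each block has a fixed number of atoms, and that $\lambda^k_{ij}\to\lambda_{ij}$.

Let $\ell_i^k,e_i^k$ correspond to $(x_k,v_k)$, and let $\ell_i^\star$ correspond to their limit. By (5), $\nabla_\xi\mathcal L(x^\star,y^\star)=0$ and
$$\lambda^k_{ij}\big(\ell^k_i(w^k_{ij})-e_i^k\big)\le\epsilon_k.\tag{11}$$
The numbers $e_i^k$ are bounded above, as one sees by evaluating $\ell_i^k$ at a fixed point of $\operatorname{dom}g_i$. So (A2) gives $\alpha,C>0$ with $\ell_i^k(w)-e_i^k\ge\alpha\|w\|^2-C$ for all $w$ and $k$. Hence $\lambda^k_{ij}\|w^k_{ij}\|^2$ is bounded.

If $\lambda_{ij}=0$, it follows that $\lambda^k_{ij}w^k_{ij}\to0$. If $\lambda_{ij}>0$, the atoms are bounded, and we may assume $w^k_{ij}\to w_{ij}$. By lower semicontinuity and (11), for every $w$,
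$$\ell_i^\star(w_{ij})\le\liminf_k\ell^k_i(w^k_{ij})\le\liminf_k\big(\ell_i^k(w)+\epsilon_k/\lambda^k_{ij}\big)=\ell_i^\star(w).$$
The atoms with positive limiting weight thus form a mixture $\nu^\star$ with mean $x^\star$, defect at most $r$ and zero residual.

If the domains are convex, then $x^\star\in\operatorname{dom}g$ and $\Delta_\gamma(x^\star,y^\star)=\sum_i[g_i(d_i^\star)-G_i(\nu_i^\star)]$. Blocks with one atom contribute zero. Each of the at most $r$ other blocks contributes at most $\rho_i$.

(iii) Otherwise there are runs with $\gamma_j\to0$ and accumulation points $(\bar x^j,\bar y^j)$ such that $\bar x^j\in B$ and
$$1\le\gamma_j\kappa(\bar x^j,\bar y^j)\le\gamma_jC'(1+\|\bar y^j\|).$$
From run $j$, select an iterate $(x^j,y^j)$ within distance $1/j$ of this point and computed with tolerance at most one. A subsequence of $x^j$ converges to a point of $B$, while $\liminf\gamma_j\|y^j\|\ge1/C'$. This contradicts Lemma 3(ii). □

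**Note 2.** By Theorem 1, the count $r$ cannot be lowered, the threshold $1/\kappa$ cannot be raised, and the gap bound cannot be reduced in general. Compared with [7], the bound on the subgradients is dropped, and either a qualification or bounded multipliers suffices. For real-valued $g$, (Q) is the PŁ inequality. Part (i) then gives the multiplier bound of [11], for equality constraints and under (A1)–(A2), without Lipschitz continuity of $g$. The counterexample in [11] does not apply, because the test $E\le\epsilon$ compares the iterate with every point of $\operatorname{dom}g$.

### 5.3 Retaining stationarity

The exceptional blocks in Theorem 2 may be nonstationary, and they may leave a nonconvex domain. We now change the inner loop so that all outer iterates lie in $\operatorname{dom}g$ and are approximately stationary. Let $n_\xi=0$, and assume in addition:

- **(A4)** $f+g$ is bounded below, and there are $L_f>0$ and $L_c\ge0$ such that $\nabla_x\mathcal L(\cdot,y)$ is $(L_f+L_c\|y\|)$-Lipschitz on $X$ for all $y$.

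Put $\varphi:=F+g$. Fix $x\in\operatorname{dom}g$ and a step size $\gamma\le1/(L_f+\beta L_c)$ satisfying (A2). Consider the prox-linear model [12]
$$\tilde F(z):=f(x)+\nabla f(x)^\top(z-x)+\frac{\|z-x\|^2}{2\gamma}+p\big(c(x)+J(x)(z-x)\big),$$
and let $\tilde V$ be the objective of (P3) with $\tilde F$ in place of $F$. The descent lemma for each $\mathcal L(\cdot,y)$ in (8) shows that $F\le\tilde F$ on $X$. A *long step* from $x$ has three stages, where $\bar z$ denotes the current mean.

1. Starting from $x$, make proximal moves for $\tilde V$ until the residual is at most $\epsilon$. Record $\tilde y:=\hat y(c(x)+J(x)(\bar z-x))$.
2. Make reduction moves for $\tilde V$, with the fixed matrix $J(x)$ and $t=\bar t$, until the defect is at most $m$.
3. For each block with several atoms in turn, replace its mixture by the atom of $\pi_i(\bar z_i)$ that gives the least $\tilde V$. Call the resulting point $z$.

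Let $R(x)$ be the sum of the $m$ largest among the numbers $\rho_i+\beta\omega_i\|J_i(x)\|$.

**Lemma 5.** *The long step is finite. If all $\rho_i$ and $\omega_i$ are finite, then*
$$\varphi(z)\le\varphi(x)-\Delta_\gamma(x,\tilde y)+R(x)+\epsilon.$$

*Proof.* At any mean $\bar z$, with $\tilde y$ computed from it, we have $\bar z-\gamma\nabla\tilde F(\bar z)=x-\gamma\nabla_x\mathcal L(x,\tilde y)$. These points are bounded because $\|\tilde y\|\le\beta$. So are all atoms and means, and stage 1 is finite as in Lemma 1.

At the end of stage 1, consider the quadratic
$$Q(w):=\mathcal L(x,\tilde y)-\frac\mu2\|\tilde y-y^e\|^2+\nabla_x\mathcal L(x,\tilde y)^\top(w-x)+\frac{\|w-x\|^2}{2\gamma}.$$
It has Hessian $I/\gamma$, and it shares its value and gradient at $\bar z$ with $\tilde F$. Thus the residual bound reads $\tilde V(\nu)\le\min(Q+g)+\epsilon$. Since $Q(x)\le F(x)$ by (8),
$$\tilde V(\nu)\le\varphi(x)-\Delta_\gamma(x,\tilde y)+\epsilon.$$

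In stage 2, $J(x)s=0$ gives $\tilde F(\bar z+ts)-\tilde F(\bar z)-t\nabla\tilde F(\bar z)^\top s=\|ts\|^2/(2\gamma)$. By (9), each move changes $\tilde V$ by $ta\le0$, and it removes an atom.

In stage 3, replacing $\nu_i$ by the atom $w$ changes $\tilde V$ by at most
$$g_i(w)+\frac{\|w-\bar z_i\|^2}{2\gamma}-G_i(\nu_i)+\beta\|J_i(x)\|\,\|w-\bar z_i\|$$
plus a term linear in $w-\bar z_i$. Averaged over $\pi_i(\bar z_i)$, the linear term vanishes and the rest is at most $\rho_i+\beta\omega_i\|J_i(x)\|$. The best atom does at least as well as the average, and at most $m$ blocks are replaced. Finally, $\varphi(z)\le\tilde F(z)+g(z)=\tilde V(z)$. □

**Algorithm 3** is Algorithm 1, started from a point of $\operatorname{dom}g$, with step sizes $\gamma_k:=\min\{\gamma,1/(L_f+\beta_kL_c)\}$ and the following inner loop:

1. Without increasing $\varphi$, move to a point $x$ with $\operatorname{dist}(0,\partial\varphi(x))\le\epsilon$.
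2. Compute a long step $z$ from $x$. If $\varphi(z)\le\varphi(x)-\epsilon$, set $x\leftarrow z$ and repeat. Otherwise return $x$.

The first step is the usual subproblem solve [8, 11], combined with descent. Such a point exists by Ekeland's principle, since $\varphi\ge\inf(f+g)-\mu\|y^e\|^2/2$. The same lower bound makes the loop finite.

**Theorem 3.** *Let $n_\xi=0$, let (A1), (A2) and (A4) hold, and suppose that the multipliers $\{y_k\}$ of Algorithm 3 are bounded. Then eventually*
$$\beta_k=\bar\beta\le\max\{\beta_0,2\sup_k\|y_k\|\},\qquad\gamma_k=\bar\gamma:=\min\{\gamma,1/(L_f+\bar\beta L_c)\}.$$
*If $(x_k,y_k)\to(x^\star,y^\star)$ along $K$, then $c(x^\star)=0$ and the following hold.*

*(i) If $g(x_k)\to g(x^\star)<\infty$ along $K$, then $-\nabla_x\mathcal L(x^\star,y^\star)\in\partial g(x^\star)$. If each $g_i$ has the form (2) or is the characteristic function of a closed convex set, this holds without convergence of the values, and $(x^\star,y^\star)$ is critical for some positive step size.*

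*(ii) If all $\rho_i,\omega_i$ are finite for the step size $\bar\gamma$, there is $\tilde y$ with $\|\tilde y\|\le\bar\beta$ and $\Delta_{\bar\gamma}(x^\star,\tilde y)\le R(x^\star)$, where $R$ is formed with $\bar\gamma$ and $\bar\beta$.*

*Proof.* The bound $\beta$ is doubled only when $\beta_k=\|y_k\|$, which gives the first claim. The proof of Lemma 2 gives $c(x^\star)=0$.

(i) We have $\operatorname{dist}(-v_k,\partial g(x_k))\le\epsilon_k$. The graph of $\partial g$ is closed along sequences whose function values converge [13, Proposition 8.7], which proves the first assertion.

For the second, $\partial g$ is the product of the $\partial g_i$ [13, Proposition 10.5]. The values of $g_i$ converge, except possibly when $d_i^\star=0$ and $\sigma_i>0$. In that case $\partial g_i(0)=\mathbb R$, so the inclusion is automatic. For these functions, every subgradient at $d^\star_i$ defines an affine minorant of $g_i$ near $d_i^\star$ that is exact at $d_i^\star$. Since $g_i\ge0$, subtracting a sufficiently large multiple of $\|w-d_i^\star\|^2$ makes the minorant global. This is (3) for a small step size.

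(ii) The last long step of each subproblem is rejected. For large $k$, Lemma 5 therefore gives $\Delta_{\bar\gamma}(x_k,\tilde y_k)\le R(x_k)+2\epsilon_k$ with $\|\tilde y_k\|\le\bar\beta$. Take a convergent subsequence of $\tilde y_k$, and use lower semicontinuity of $\Delta_{\bar\gamma}$ and continuity of $R$. □

The multipliers $y^\star$ and $\tilde y$ may differ. The boundedness hypothesis holds if $\{x_k\}$ is bounded and, at each accumulation point $\bar x$, $g$ is locally Lipschitz and (Q) holds. Indeed, $\nabla c(x_k)y_k$ is then bounded, so unbounded multipliers would give $\nabla c(\bar x)u=0$ with $u$ as in Lemma 3.

**Note 3.** The gap condition is also necessary for global optimality under exact penalization. Let a feasible $x^\star$ minimize $f+g+\beta\|c\|$, and apply Lemma 5 with $y^e=0$. Then $p(0)=0$ and $p(u)\ge\beta\|u\|-\mu\beta^2/2$, so $\varphi(z)\ge\varphi(x^\star)-\mu\beta^2/2$. Letting $\mu,\epsilon\to0$ yields $\min_{\|y\|\le\beta}\Delta_\gamma(x^\star,y)\le R(x^\star)$.

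## 6 Application and Examples

Under the hypotheses of Theorem 2(ii), at most $n_b+1$ intervals of (P1) violate (3), whatever the number of modes. The Lotka-Volterra problem of [7] has $20$ modes and a fixed initial state. With slack variables for its two terminal conditions, $r=3$, so at least $17$ intervals are exactly critical.

Theorem 3 applies to (P1) once the states are eliminated. Then $m=n_b+1$ and $X$ is compact, so (A4) holds. All dwell times are respected. By (7), the gap is at most the sum of the $n_b+1$ largest numbers $\sigma_i+\bar\beta\,\underline d_i\|J_i(x^\star)\|/2$.

Either result limits the number of active modes.

**Corollary 1.** *In (P1), let $\underline d_i=0$ and $\sigma_i=\sigma>0$ for all $i$. Let $x^\star$ be a limit as in Theorem 2(ii), or as in Theorem 3(ii) with $\gamma:=\bar\gamma$. Then, with $\tau:=\min\{T,\sqrt{2\gamma\sigma}\}$,*
$$\|d^\star\|_0\le n_b+1+2T/\tau.$$

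*Proof.* For $0<z<\tau$, use the mixture with atoms $0$ and $\tau$, together with $1/(2\gamma)\le\sigma/\tau^2$. This gives $(g_i-h_i)(z)\ge\sigma(1-z/\tau)^2$. Hence $(g_i-h_i)(z)\ge\sigma(1-2z/\tau)$ for all $z\in(0,T]$. Summing over the active modes and using (6), (7) and $\mathbf 1^\top d^\star=T$, we get
$$\sigma\big(\|d^\star\|_0-2T/\tau\big)\le\Delta_\gamma\le(n_b+1)\sigma.\qquad\square$$

Stationarity alone gives no such bound. Consider minimizing $\sigma\|d\|_0$ over $d\in[0,T]^N$ such that $\mathbf 1^\top d=T$, with $N>3$. The uniform point $d=(T/N)\mathbf 1$ costs $N\sigma$, against the optimal value $\sigma$. Yet it is a local minimizer, it is critical for small step sizes, and it is stationary for every classical augmented Lagrangian subproblem with $y^e=0$. A method that tests only stationarity can remain there.

For Algorithm 1 on this problem, the inner loops are finite and $\kappa=0$. The cone $N_X$ contains $-\mathbf 1$ only at $0$, where $c<0$, and contains $\mathbf 1$ only at $T\mathbf 1$, where $c>0$. So (Q) holds on all of $X$. For any $\gamma\ge T^2/(2\sigma)$ and any starting point, every accumulation point therefore has at most three active modes.

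## 7 Conclusions

Full proximal criticality cannot be guaranteed under equality constraints. Under a PŁ-type qualification and a curvature bound on the prescribed step size, it can be guaranteed in all but $m-n_\xi$ blocks, and this count is optimal. Under stronger assumptions, a variant combines stationarity with a bound on the criticality gap. The results concern accumulation points: convergence of the whole sequence, rates and numerical performance are not addressed here.
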